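# Sliced-Wasserstein Flows Soft-Threshold Their Training Set: An Exact Memorization Law in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced-Wasserstein flow generates samples by minimizing a sliced transport cost to the training set plus $\lambda$ times the negative entropy. The entropy is meant to keep the model from collapsing on its training points. We determine when it does so. For $P$ points in dimension $d$, with $P$ at most polynomial in $d$, we prove that at equilibrium a point of weight $w$ is copied with probability $(w-\lambda d/2)_+$, up to a vanishing total error. With equal weights, the fraction of copies is therefore $(1-\lambda Pd/2)_+$. The law holds for a large class of data distributions, including all isotropic log-concave ones, and for finitely many particles. For $N_\theta$ fixed random directions, we show that the transition lies at $\lambda\approx\min\{1/(Pd),\,N_\theta/(Pd)^2\}$, up to logarithms. Below this value, almost every sample is a copy. Well above it, $P$ samples carry only $o(Pd)$ information about the training set.

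## 1. Introduction

An implicit generative model receives samples $y_1,\dots,y_P$ from an unknown measure $\nu$ on $\mathbb R^d$ and should produce new ones. For a nonparametric model this requirement is delicate, since the measure that fits the data best is their empirical measure $\hat\nu$, which only returns copies.

Liutkus et al. (2019) addressed this difficulty with the sliced-Wasserstein flow (SWF), a particle diffusion that descends the functional

$$\mathcal F(\mu)=\tfrac12\,\mathcal{SW}_2^2(\mu,\hat\nu)+\lambda\,\mathcal H(\mu),\tag{1}$$

where $\mathcal H$ is the negative entropy. The case $\lambda=0$ goes back to Bonnotte (2013). The entropy was added to prevent collapse on the data. Liutkus et al. also suggested that using few projections might protect the training points from recovery. Their theorems concern the existence and discretization of the flow, and do not address either claim.

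Later work has studied convergence and critical points (Cozzi & Santambrogio, 2025; Vauthier et al., 2025; Thurin et al., 2026), and minimum-distance estimation in parametric families (Nadjahi et al., 2019). The closest result to our question is due to Tanguy et al. (2023): $d+1$ exact random projections almost surely determine a discrete measure. This settles the case $\lambda=0$, but gives no information at positive $\lambda$.

Memorization has been analyzed for other models. Biroli et al. (2024) derived a collapse transition for diffusion models with exponentially many samples. Yang & E (2021), Bonnaire et al. (2025) and Latourelle-Vigeant et al. (2026) studied kernel and random-feature models, and Hunt et al. (2026) studied Bayesian diffusion models. These analyses do not cover (1), which is a non-quadratic problem over all probability measures.

In this study, we compute how much of the minimizer of (1) consists of copies. The answer is the soft-thresholding rule familiar from sparse estimation (Donoho & Johnstone, 1994): each training point loses mass $\lambda d/2$, and what remains is copied. The mechanism is a balance between two logarithms. Each halving of the distance to a training point costs a fixed amount of entropy and, in high dimension, saves a fixed amount of sliced transport.

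We then fix finitely many directions, as the SWF algorithm does, and locate the transition jointly in $\lambda$, $P$, $d$ and $N_\theta$. We know of no earlier result giving even the order of the memorization threshold of SWF.

## 2. Technical Background

### 2.1. Sliced-Wasserstein distance

Let $\mu^\theta$ be the image of $\mu$ under $x\mapsto\langle\theta,x\rangle$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. We use the mean-square sliced distance, whose gradient is the SWF drift:

$$\mathcal{SW}_2^2(\mu,\rho)=\int_{\mathbb S^{d-1}}\mathcal W_2^2(\mu^\theta,\rho^\theta)\,d\theta .$$

Here $d\theta$ is the uniform probability measure. We set $\mathcal H(\mu)=\int f\log f$ if $\mu$ has a density $f$, and $\mathcal H(\mu)=+\infty$ otherwise.

### 2.2. Equilibria of the regularized flow

Let $y_1,\dots,y_P$ be i.i.d. with law $\nu$, and let $\hat\nu=\sum_iw_i\delta_{y_i}$ for deterministic probability weights $w_i$. Unequal weights model duplicated data. The functional (1) is coercive, lower semicontinuous and strictly convex on $\mathcal P_2(\mathbb R^d)$. We denote its unique minimizer by $\mu^\star$.

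The SWF particle system is the Langevin diffusion

$$dX^j_t=-\tfrac N2\nabla_{x_j}\mathcal{SW}_2^2\Big(\tfrac1N\textstyle\sum_k\delta_{X_t^k},\hat\nu\Big)dt+\sqrt{2\lambda}\,dW_t^j,\qquad j=1,\dots,N.$$

Its invariant law is

$$\pi_N(dx)\propto\exp\Big(-\tfrac N{2\lambda}\mathcal{SW}_2^2\big(\tfrac1N\textstyle\sum_k\delta_{x_k},\hat\nu\big)\Big)dx .$$

We write $\mu^\star_N$ for the law of one particle under $\pi_N$.

### 2.3. Copies and high-dimensional data

We normalize the data to have norm about $\sqrt d$. An *$\varepsilon$-copy* of $y_i$ is a point of the ball $B_i(\varepsilon)=\{x:\|x-y_i\|\le\varepsilon\sqrt d\}$. The copy rate of $\mu$ is

$$\operatorname{Copy}_\varepsilon(\mu)=\mu\Big(\bigcup_iB_i(\varepsilon)\Big).$$

**H1.** There are $\alpha\in(0,1/2]$ and constants $(C_q)_{q\ge1}$ such that, for independent $y,y'\sim\nu$ and all $q\geq 1$,

$$\big\|\,\|y\|^2/d-1\big\|_{L^q}+\big\|\langle y,y'\rangle/d\big\|_{L^q}\le C_qd^{-\alpha}.$$

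**H2.** $\mathcal H(\nu)\le C_0d$.

**H3.** For some $\kappa,B\ge1$, we have $P\le d^\kappa$ and $\max_iw_i\le B/P$. Moreover $0<\lambda\le1/(8d)$.

H1 says that independent samples are nearly orthogonal and have nearly equal norms. H2 bounds the entropy per coordinate from below. Examples are given in Section 4.

Throughout, $C$, $c$ and $P_0$ depend only on the constants in H1–H3, and we assume $P\ge P_0$.

## 3. Memorization in Regularized Sliced-Wasserstein Flows

### 3.1. The soft-thresholding law

Our first result gives both the mass and the radius of the copies. All proofs are in the supplementary document.

**Theorem 1.** *Assume H1–H3 and put $r_P=(\log P)^{-1/2}$. Let $\mu=\mu^\star$, or let $\mu=\mu_N^\star$ with $N\ge P\log\log P$. For $r_P<\varepsilon\le1/2$,*

$$\mathbb E\sum_{i=1}^P\Big|\mu(B_i(\varepsilon))-\Big(w_i-\frac{\lambda d}2\Big)_+\Big|\le\frac C{\sqrt{\log(1/\varepsilon)}}+\frac C{\sqrt{\log(\varepsilon/r_P)}}.\tag{2}$$

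*For $0<\varepsilon<r_P$,*

$$\mathbb E\operatorname{Copy}_\varepsilon(\mu)\le C\,\frac{1+(\lambda Pd)^{-1}}{\log(r_P/\varepsilon)}.\tag{3}$$

**Corollary 1.** *In the setting of Theorem 1, let $w_i=1/P$, $P\to\infty$ and $\lambda Pd\to\tau\in[0,\infty]$. If $\varepsilon\to0$ and $\varepsilon/r_P\to\infty$, then*

$$\operatorname{Copy}_\varepsilon(\mu)\longrightarrow(1-\tau/2)_+\quad\text{in probability}.$$

*In addition, $\mathbb E\,\mathcal{SW}_2^2(\mu,\nu)\le C(\lambda d+P^{-1}\log\log P)$.*

The transition is thus continuous and occurs at $\lambda=2/(Pd)$. At this value the copies have disappeared, while the squared sliced error is still at most of order $P^{-1}\log\log P$, the order attained by the empirical measure of Gaussian data. For $0<\tau<2$, the copies lie at distance of order $\sqrt{d/\log P}$ from their originals.

Theorem 1 also describes duplicates, which are known empirically to be memorized first (Carlini et al., 2023). Consider a dataset of $n$ entries with bounded multiplicities. In the aggregate sense of (2), the points that are copied are those occurring more than $\lambda nd/2$ times.

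### 3.2. Origin of the threshold

We give an informal explanation, which is not used in the proofs. Let $M_i(v)=\mu(B_i(e^{-v/2}))$ and $L=\log\log P$. Concentrating mass near the data has an entropic cost of about $\frac{\lambda d}2\sum_i\int M_i(v)\,dv$.

Random projections of the data are nearly Gaussian. Near a Gaussian, $\mathcal W_2^2$ gives weight $1/k$ to the $k$-th Hermite mode, for $k$ up to order $\log P$. After averaging over directions, mode $k$ measures the mass within relative distance $k^{-1/2}$ of each training point. Setting $v=\log k$ suggests the effective objective

$$\sum_i\int_0^L\Big[\tfrac12\big(w_i-M_i(v)\big)^2+\tfrac{\lambda d}2M_i(v)\Big]dv .$$

At every scale, its minimizer is $M_i(v)=(w_i-\lambda d/2)_+$. For $\lambda d$ of order $1/P$, we prove matching upper and lower bounds with error $O(1/P)$, which is the contribution of a single scale.

### 3.3. Analysis for finitely many directions

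Let $\Theta=(\theta_n)_{n\le N_\theta}$ be i.i.d. uniform directions, independent of the data, and define

$$\mathcal{SW}_\Theta^2(\mu,\rho)=\frac1{N_\theta}\sum_n\mathcal W_2^2(\mu^{\theta_n},\rho^{\theta_n}).$$

We condition the directions on the event

$$\tfrac12I\preceq\frac d{N_\theta}\sum_n\theta_n\theta_n^\top\preceq2I,\tag{4}$$

which has probability at least $1-2e^{-d}$ when $N_\theta\ge Cd$ (Vershynin, 2018, Theorem 4.6.1). Let $\mu_\Theta^\star$ minimize (1) with $\mathcal{SW}_\Theta$ in place of $\mathcal{SW}_2$.

**Theorem 2.** *Assume H1–H3, with $w_i=1/P$, $P\ge\log d$ and $d\log^4d\le N_\theta\le d^\kappa$. Put*

$$\lambda_*=\frac1{Pd}\min\Big\{1,\frac{N_\theta}{Pd}\Big\}.$$

*(i) If $\lambda\le\lambda_*/\log^7d$, then for $\varepsilon=(\log d)^{-1/2}$,*

$$\mathbb E\operatorname{Copy}_\varepsilon(\mu^\star_\Theta)\ge1-C/\sqrt{\log d}.$$

*(ii) If $\lambda=\omega\lambda_*\log^3d$ with $\omega\ge1$, then $\mathbb E\operatorname{Copy}_\varepsilon(\mu_\Theta^\star)\le C/\log(1/\varepsilon)$ for all $\varepsilon\in(0,1)$. Moreover, if $X$ consists of $P$ independent draws from $\mu^\star_\Theta$ and $Y=(y_i)_{i\le P}$, their mutual information satisfies*

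$$I(X;Y\mid\Theta)\le C\omega^{-1/3}Pd .$$

For $1/(P^2d)\ll\lambda\ll1/(Pd)$, the number of directions needed to memorize is therefore $\lambda(Pd)^2$, up to logarithms. Without regularization it is $d+1$.

The information bound also limits indirect reconstruction. Suppose the density of $\nu$ is at most $e^{Cd}$ and $\varepsilon$ is a small enough constant. A fixed list of $P$ points contains an $\varepsilon$-copy of $y_i$ with probability at most $e^{-d}$. By Fano's inequality, a list computed from $(X,\Theta)$ does so with probability at most $(I(X;y_i\mid\Theta)+\log2)/d$. Since the $y_i$ are independent, any such list recovers an expected fraction $O(\omega^{-1/3}+1/d)$ of the training set.

## 4. Examples

**Laws with a Poincaré inequality.** A Poincaré inequality with constant $C_{\rm P}$ implies $\|f-\mathbb Ef\|_{L^q}\le C_q\sqrt{C_{\rm P}}\,\|\nabla f\|_{L^q}$ for $q\geq2$. Apply this to $\|y\|$, to $\|y\|^2$ and to linear functions. It follows that H1 holds whenever

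$$C_{\rm P}\le Cd^{1-2\alpha},\qquad\|\mathbb Ey\|^2\le Cd^{1-\alpha},\qquad\big|\mathbb E\|y\|^2-d\big|\le Cd^{1-\alpha}.\tag{5}$$

In particular, H1 and H2 hold for centered and normalized bi-Lipschitz images of a Gaussian.

**Log-concave laws.** Every isotropic log-concave law has $C_{\rm P}\le C\log d$ (Klartag, 2023) and density at most $C^d$ (Klartag & Lehec, 2025). Both theorems hold uniformly over this class.

**Mixtures.** The same argument gives H1 for any mixture of laws satisfying (5), and H2 is preserved by mixing. This covers Gaussian mixtures with identity covariances and any number of centers in a ball of radius $d^{0.49}$.

## 5. Conclusion and Future Directions

Entropy protects SWF from copying by removing mass $\lambda d/2$ from each training point. Using fewer than $Pd$ directions lowers the required regularization proportionally, up to logarithms.

Our results concern equilibria, and the error in (2) vanishes slowly with $P$. Three questions remain: (i) how long the flow takes to find the copies, (ii) the exact law when $N_\theta\ll Pd$, and (iii) the threshold for data on a manifold, where H2 fails.

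---

# SUPPLEMENTARY DOCUMENT

## 1. Preliminaries

Since $P\ge P_0$, both $P$ and $d$ may be assumed large. Put

$$\ell=\lambda d/2\le1/16,\qquad L=\log\log P,\qquad\eta=P^{-\alpha/(8\kappa)}\ge\max\{d^{-\alpha/8},P^{-1/16}\}.$$

A quantity is *negligible* if it is $O(d^{-A})$ for every $A$. We write $\gamma,\varphi,\Phi$ for the standard normal law, density and distribution function.

We divide all points by $\sqrt d$, keeping the numerical values of the distance and the entropy. Thus $B_i(\varepsilon)$ has radius $\varepsilon$, entropy is taken relative to $d^{d/2}dx$, and by homogeneity

$$\mathcal{SW}_2^2(\mu,\rho)=\mathbb E_g\mathcal W_2^2(\mu^g,\rho^g),\qquad g\sim\mathcal N(0,I_d).$$

We write

$$\|\mu\|^2=\int\|x\|^2d\mu,\qquad u_i=\frac{y_i}{\|y_i\|},\qquad\Lambda(x)=\log_+\frac1{\min_i\|x-y_i\|^2}.$$

By H1 and Markov's inequality, the event

$$\mathcal E=\big\{\,|\|y_i\|-1|\le\eta\text{ and }|\langle u_i,u_j\rangle|\le\eta\text{ for all }i\ne j\,\big\}$$

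fails with negligible probability. On $\mathcal E$, the balls $B_i(1/2)$ are disjoint.

**Lemma S1.** *For all $\mu\in\mathcal P_2$,*

$$\lambda\mathcal H(\mu)\ge\ell(1-1/d)\int\Lambda\,d\mu-\ell\|\mu\|^2-C\ell.\tag{S1}$$

*If $\mathsf D=\mathcal{SW}_2$, or $\mathsf D=\mathcal{SW}_\Theta$ under (4), then for all $\rho\in\mathcal P_2$,*

$$\tfrac12\mathsf D^2(\mu,\rho)+\lambda\mathcal H(\mu)\ge\tfrac14\mathsf D^2(\mu,\rho)+\tfrac\ell2\int\Lambda\,d\mu-C\ell(1+\|\rho\|^2).\tag{S2}$$

*Proof.* We have

$$\int e^{(d-1)\Lambda(x)/2-d\|x\|^2/2}\,d^{d/2}dx\le(2\pi)^{d/2}+Pd^{d/2}\int_{\|z\|\le1}\|z\|^{1-d}dz\le e^{Cd}.$$

The Gibbs variational inequality gives (S1). Since $\frac12\|\mu\|^2\le\mathsf D^2(\mu,\delta_0)\le2\|\mu\|^2$, the triangle inequality gives $\|\mu\|^2\le4\mathsf D^2(\mu,\rho)+8\|\rho\|^2$. As $\ell\le1/16$, (S2) follows. ∎

The next lemma is a relative-error form of the Gaussianity of random projections (Diaconis & Freedman, 1984; Sodin, 2007).

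**Lemma S2.** *Fix $A\geq1$. For large $d$ and every Borel set $I\subset\mathbb R$, with probability at least $1-d^{-A}$ over $g$,*

$$|\nu^g(I)-\gamma(I)|\le\eta\,\gamma(I)+d^{-A}.$$

*Proof.* Fix an even integer $q$ and put $f=\mathbf 1_I-\gamma(I)$. Then

$$\mathbb E(\nu^g(I)-\gamma(I))^q=\mathbb E\prod_{j\le q}f(\langle g,x_j\rangle)$$

for independent $x_j\sim\nu$. Outside a negligible event, their Gram matrix is $I_q+E$ with all $|E_{jk}|\le\zeta:=d^{-\alpha/2}$.

Let $R_s(z)$ be the density of $\mathcal N(0,I_q+sE)$ relative to $\gamma^{\otimes q}$. For $s\in[0,1]$, we have $R_s\le Ce^{C\zeta\|z\|^2}$. Also, $\partial_s^jR_s/R_s$ is a polynomial of degree at most $2j$ with coefficients $O(\zeta^j)$.

Expand $R_1$ at $s=0$ to order $q/2-1$. Every monomial of the expansion omits some coordinate, so it is orthogonal to $\prod_jf(z_j)$. The remainder is $O(\zeta^{q/2})$ in $L^p(\gamma^{\otimes q})$ for each fixed $p$. Hölder's inequality with $p=16A/\alpha$ gives

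$$\|\nu^g(I)-\gamma(I)\|_{L^q}\le C_{q,A}\,d^{-\alpha/4}\big(\gamma(I)+d^{-A}\big)^{1-1/p}\le C_{q,A}\,d^{-3\alpha/16}\big(\gamma(I)+d^{-A}\big).$$

Markov's inequality with $q$ large concludes the proof. ∎

## 2. Proof of Theorem 1

### 2.1. An upper bound by partial copying

Let $y\sim\nu$ and $z=y+r_P\xi$, where $\xi\sim\mathcal N(0,I_d/d)$ is independent of $y$. Given $z$, draw $y'$ independently from the conditional law of $y$. Let $K(y,\cdot)$ be the law of $y'$ given $y$. The pairs $(y,z)$ and $(y',z)$ have the same law, so $K$ preserves $\nu$.

**Proposition S1.** *Let $w_i=a_i+m_i$ with deterministic $a_i,m_i\ge0$, and put*

$$\mu^\circ=\sum_i\big(a_i\nu+m_iK(y_i,\cdot)\big).$$

*Let $\rho$ be $\mu^\circ$, or the empirical measure of $N\ge PL$ independent draws from $\mu^\circ$. Then*

$$\lambda\,\mathbb E\mathcal H(\mu^\circ)\le\ell L\sum_im_i+C\ell,\qquad\mathbb E\,\mathcal{SW}_2^2(\rho,\hat\nu)\le L\sum_ia_i^2+\frac CP .$$

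For Gaussian data, equal weights and $m_i=0$, the leading term $L/P$ is the one identified by Berthet & Fort (2020).

*Proof.* By data processing and the capacity of the Gaussian channel,

$$\mathbb E\mathcal H(K(y,\cdot))=\mathcal H(\nu)+I(y;y')\le\mathcal H(\nu)+I(y;z)\le dL/2+Cd.$$

Convexity of $\mathcal H$ gives the first claim. We prove the second in four steps.

**(1) Reduction to distribution functions.** Let $F,G$ be the distribution functions of $\hat\nu^g,\rho^g$. Apply the identity $(b-a)_+^2=2\iint\mathbf 1\{a\le s<t<b\}\,ds\,dt$ to their quantiles, as in Bobkov & Ledoux (2019). The symmetry $g\mapsto-g$ gives

$$\mathbb E\,\mathcal{SW}_2^2(\rho,\hat\nu)=4\iint_{s<t}U(s,t)\,ds\,dt,\qquad U(s,t)=\mathbb E(F(s)-G(t))_+.\tag{S3}$$

Define $T$ by $P\varphi(T)=T^3$, so that $2\log T=L+O(1)$. For $|s|\le T$, put

$$h=\frac1{10T},\qquad\delta(s)=h(1+|s|)\le\frac15,\qquad p(s)=\Phi(-|s|),\qquad D(s)=F(s)-G(s).$$

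Note that $1/P\le p(s)\le C\varphi(s)/(1+|s|)$.

**(2) Moments.** Fix $g$ and a Borel set $I$, and let $\bar p=\nu^g(I)$. Each of $Z=\hat\nu^g(I)$ and $Z=\rho^g(I)$ has conditional mean $\bar p$ and satisfies

$$\mathbb E[(Z-\bar p)^4\mid g]\le C(\bar p^2/P^2+\bar p/P^3).\tag{S4}$$

For $\hat\nu$ and $\mu^\circ$, this is the fourth-moment bound for sums of independent $[0,1]$-valued variables with weights at most $B/P$. For the $N$-sample, apply the same bound conditionally on the data. With Lemma S2, applied to the tail half-line at $s$, we obtain $\mathbb ED(s)^4\le Cp(s)^2/P^2$.

When $\rho=\mu^\circ$, $D(s)$ is the conditional expectation, given the data and $g$, of

$$\sum_i\Big[a_i\big(\mathbf 1_{\langle g,y_i\rangle\le s}-\nu^g((-\infty,s])\big)+m_i\big(\mathbf 1_{\langle g,y_i\rangle\le s}-\mathbf 1_{\langle g,y_i'\rangle\le s}\big)\Big],$$

where $y_i'\sim K(y_i,\cdot)$. Given $g$, the summands are independent and centered. Hence

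$$\mathbb ED(s)^2\le(1+2\eta)p(s)\sum_ia_i^2+2\,\mathbb P\big(|\langle g,y\rangle-s|\le r_P|\langle g,\xi\rangle|\big)\sum_iw_i^2 .$$

We have $\langle g,\xi\rangle=\|g\|Z'/\sqrt d$, with $Z'$ standard normal and independent of $(g,y)$. Outside probability $O(P^{-10})$, we have $\|g\|\le2\sqrt d$, $r_P|Z'|\le10$ and $|\|y\|-1|\le\eta$. For such $y$, the density of $\langle g,y\rangle$ is at most $2\varphi$ on $[-2T,2T]$. Since $r_PT\le C$, the probability in the last display is at most

$$C\varphi(s)\,\mathbb E\big[r_P|Z'|e^{2r_PT|Z'|}\big]+O(P^{-10})\le Cr_P\varphi(s).$$

Sampling $N$ points adds at most $2p(s)/N$ to $\mathbb ED(s)^2$. In both cases,

$$\mathbb ED(s)^2\le(1+2\eta)p(s)\sum_ia_i^2+\frac{Cr_P\varphi(s)}P+\frac{2p(s)}{PL}.\tag{S5}$$

**(3) The strip $|s|\le T$, $s<t\le s+h$.** Put $\Delta=(t-s)\varphi(s)$ and $\delta=\delta(s)$. If $\Delta\ge1/P$, Lemma S2 gives

$$(1-2\delta)\Delta\le\nu^g((s,t])\le2\Delta$$

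outside probability $P^{-10}$. Apply (S4) to $G(t)-G(s)$ and use $(x-a)_+\le x^4/a^3$. This yields

$$U(s,t)\le\mathbb E\big(D(s)-(1-3\delta)\Delta\big)_++C\min\Big\{\Delta,\frac1{P^2\delta^3\Delta}\Big\}.\tag{S6}$$

For $\Delta<1/P$, (S6) holds simply because $G(t)\ge G(s)$.

We integrate in $t$, and use that $D(s)$ and $-D(-s)$ have the same law. The contribution of the strip to (S3) is at most

$$\int_{-T}^T\frac{\mathbb ED(s)^2}{(1-3\delta(s))\varphi(s)}ds+C\int_{-T}^T\frac{\log P}{P^2\delta(s)^3\varphi(s)}ds .$$

We have $\int_{-T}^Tp/\varphi\le L+C$ and $\int_{-T}^T\delta p/\varphi\le C$. By (S5), the first term is at most $L\sum_ia_i^2+C/P$. Splitting at $|s|=T/2$ bounds the second term by

$$\frac{CT^6}{P^2\varphi(T/2)}+\frac{CT}{P^2\varphi(T)}\le\frac CP.$$

**(4) The remaining pairs.** By (S6) and the fourth moment of $D$, for $|s|\le T$,

$$U(s,s+h)\le\frac{CT^4}{P^2\varphi(s)(1+|s|)^3}\le\frac C{PT^2}.\tag{S7}$$

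We also have $U(s,t)\le\min\{\mathbb P(\langle g,y\rangle\le s),\mathbb P(\langle g,y\rangle>t)\}$. There are three cases.

- Pairs with $\max(-s,t)>2T$ contribute at most $C\,\mathbb E[\langle g,y\rangle^2;|\langle g,y\rangle|\ge2T]\le C/P$.
- Pairs with $s>T$ or $t\le-T+h$ contribute at most $C\,\mathbb E(\langle g,y\rangle-T+h)_+^2\le C\varphi(T)/T^3=C/P$.
- Every other pair outside the strip lies in $[-2T,2T]^2$, and satisfies $U(s,t)\le U(s_0,s_0+h)$ with $s_0=\max(s,-T)$. By (S7), these pairs contribute at most $C/P$.

In the first two cases we used that $|\|y\|-1|\le\eta$ outside a negligible event, and that $\eta T^2\to0$. ∎

### 2.2. A lower bound at every scale

Recall that $M_i(v)=\mu(B_i(e^{-v/2}))$. The following inequality is deterministic.

**Proposition S2.** *Suppose that $\mathcal E$ holds and $\mathcal{SW}_2(\mu,\hat\nu)\le\eta^2$. Let $J\subset[2,L]$ be an interval, and let $\beta_i(v)=a_i+b_i\mathbf 1_J(v)$ with $|a_i|,|b_i|\le B/P$. Then*

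$$\tfrac12\mathcal{SW}_2^2(\mu,\hat\nu)\ge\sum_i\int_2^L\Big[\beta_i(v)\big(w_i-M_i(v)\big)-\tfrac12\beta_i(v)^2\Big]dv-\frac CP.\tag{S8}$$

*Proof.* As in Ambrosio et al. (2019), we test the transport problem against a potential suggested by its linearization. Let $h_k$ be the orthonormal Hermite polynomials, so that $h_k'=\sqrt k\,h_{k-1}$. We use four classical facts, in which $Z,Z'$ are jointly Gaussian, standard, and have correlation $\varrho$.

- Cramér's bound: $|h_k(t)|\le2e^{t^2/4}$.
- Hypercontractivity: $\|Q\|_{L^4}\le3^{k/2}\|Q\|_{L^2}$ for Gaussian polynomials of degree $k$.
- Mehler's formula: $\mathbb E[h_k(Z')\mid Z]=\varrho^kh_k(Z)$.
- Gebelein's inequality: the correlation between functions of $Z$ and of $Z'$ is at most $|\varrho|$.

**(1) The measure $\mu$ lies near the sphere.** The function $f(t)=\cos(\sqrt2t)-2e^{-1/2}\cos t+e^{-1}$ is 3-Lipschitz, and

$$\mathbb E_gf(\langle g,x\rangle)=\big(e^{-\|x\|^2/2}-e^{-1/2}\big)^2\asymp e(x)^2,\qquad e(x):=\min\{1,|\|x\|-1|\}.$$

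Comparing its integrals under $\mu$ and $\hat\nu$ gives $\int e^2d\mu\le C\eta^2$. Hence $\int e\,d\mu\le C\eta$.

**(2) The potential.** Fix an even constant $k_0$ with $P\eta^{k_0/2}\le\eta$. For $k\ge k_0/2$, the Gram matrix of the tensors $u_i^{\otimes k}$ has norm at most $1+\eta$. In particular,

$$\sum_i\langle u,u_i\rangle^{k_0}\le2\quad\text{for every unit vector }u.\tag{S9}$$

Let $n=\lfloor c_0\log P\rfloor$, so that $\log n=L+O(1)$. In the finitely many factors $e^{Cn}$ below, $C$ does not depend on $c_0$. We choose $c_0>0$ so that all these factors are at most $\eta^{-1/4}$.

Let $f_k=\chi h_k$, where $\chi$ is a smooth cutoff that equals 1 for $|t|\le4\sqrt n$, vanishes for $|t|\ge4\sqrt n+1$, and has bounded $C^2$ norm. Cramér's bound, hypercontractivity and Hölder's inequality give, for $k\le n$,

$$\|f_k\|_{C^2}\le e^{Cn},\qquad\|f_k-h_k\|_{L^2(\gamma)}+\|f_k'-h_k'\|_{L^2(\gamma)}\le C\sqrt n\,3^{n/2}e^{-2n}\le e^{-n}.\tag{S10}$$

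Define

$$A_k(g)=\sum_i\beta_i(\log k)\,h_k(\langle g,u_i\rangle),\qquad\psi_g=\sum_{k=k_0}^n\frac{A_k(g)}kf_k .$$

The Gram bound gives $\mathbb E_gA_k^2\le(1+\eta)\sum_i\beta_i(\log k)^2\le C/P$. Therefore $\|A_k\|_{L^4}\le e^{Cn}P^{-1/2}$.

**(3) The linear term.** Write $x=ru$ with $\|u\|=1$, and put $\varrho_i=\langle u,u_i\rangle$. By Mehler's formula,

$$\mathbb E_g\psi_g(\langle g,x\rangle)=\sum_{k=k_0}^n\frac{c_k(r)}k\sum_i\beta_i(\log k)\varrho_i^k,\qquad c_k(r)=\mathbb E[h_k(Z)f_k(rZ)].$$

We claim that

$$\Big|\mathbb E_g\psi_g(\langle g,x\rangle)-\sum_i\int_2^L\beta_i(v)\mathbf 1_{\{\|x-y_i\|\le e^{-v/2}\}}dv\Big|\le\frac CP\big(1+e^{Cn}e(x)\big).\tag{S11}$$

By (S10), $|c_k(r)-1|\le e^{-n}+e^{Cn}e(x)$. By (S9), we may therefore replace every $c_k(r)$ by 1. If $|r-1|>1/n$, both remaining expressions are $O(L/P)$, and (S11) follows.

Suppose now that $|r-1|\le1/n$. If $\varrho_i\le0.9$, then $\|x-y_i\|^2>e^{-2}$, so the $i$-th integral vanishes. Moreover, the sum of $\varrho_i^k/k$ over any interval of integers in $[k_0,n]$ is $O(\varrho_i^{k_0})$. This follows from the geometric bound when $\varrho_i\ge0$, and from the alternating series bound when $\varrho_i<0$. By (S9), these indices contribute $O(1/P)$ in total.

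At most one index has $\varrho_i>0.9$. For this index,

$$\|x-y_i\|^2=(r-\|y_i\|)^2+2r\|y_i\|(1-\varrho_i),$$

so $\max\{\|x-y_i\|^2,1/n\}\asymp\max\{1-\varrho_i,1/n\}$. Consequently, for $1\le j\le n$,

$$\sum_{k\le j}\frac{\varrho_i^k}k=\min\Big\{\log j,\log\frac1{\|x-y_i\|^2}\Big\}+O(1).$$

Since $\beta_i$ is $O(1/P)$ and has at most two jumps, (S11) follows.

Integrating (S11) and using step (1), we obtain

$$\mathbb E_g\int\psi_g\,d(\hat\nu^g-\mu^g)=\sum_i\int_2^L\beta_i(v)(w_i-M_i(v))\,dv+O(1/P).\tag{S12}$$

**(4) The quadratic term.** Put $G_{kl}=\int f_k'f_l'\,d\hat\nu^g$. By (S10),

$$\mathbb E_gG_{kl}=k\mathbf 1_{k=l}+O(\sqrt ne^{-n}+e^{Cn}\eta).$$

Gebelein's inequality gives $\operatorname{Var}G_{kl}\le e^{Cn}\eta$. Replacing $G_{kl}$ by its mean in $\mathbb E_g[A_kA_lG_{kl}]$ thus costs at most $e^{Cn}\sqrt\eta/P$. Summing over $k$ and $l$,

$$\mathbb E_g\int(\psi_g')^2d\hat\nu^g\le\sum_k\frac{\mathbb E_gA_k^2}k+\frac CP\le\sum_i\int_2^L\beta_i(v)^2dv+\frac CP.\tag{S13}$$

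**(5) Duality.** Let $R_g=\|\psi_g\|_\infty+\|\psi_g''\|_\infty$, so that $\mathbb E_gR_g^4\le e^{Cn}/P^2$. For all $s,t$,

$$\psi_g(t)-\psi_g(s)\le\tfrac12\psi_g'(t)^2+\tfrac12(1+1/n)(s-t)^2+2n^3R_g^4 .$$

If $R_g\le1/n$, this follows from Taylor's formula. Otherwise, the left side is at most $2R_g\le2n^3R_g^4$.

Integrate against an optimal coupling of $\mu^g$ and $\hat\nu^g$, and average over $g$. By (S12) and (S13), we obtain (S8) with an extra factor $1+1/n$ on the left. The right side of (S8) is $O(L/P)$, so removing this factor costs $O(1/P)$. ∎

### 2.3. Matching the bounds

Set

$$a_i=\min(w_i,\ell),\qquad m_i=(w_i-\ell)_+,\qquad\Xi=L\sum_i\big(\tfrac12a_i^2+\ell m_i\big).$$

Since $\ell m_i=a_im_i$, we also have $\Xi=L\sum_i(a_iw_i-\frac12a_i^2)\le CL/P$. Both choices of $\mu$ in Theorem 1 satisfy

$$\mathbb E\mathcal F(\mu)\le\Xi+C(\ell+1/P).\tag{S14}$$

For $\mu^\star$, this follows directly from Proposition S1. For $\mu_N^\star$, note that $\pi_N$ minimizes

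$$\pi\mapsto\tfrac12\mathbb E_\pi\mathcal{SW}_2^2\big(\tfrac1N\textstyle\sum_k\delta_{x_k},\hat\nu\big)+\frac\lambda N\mathcal H(\pi).$$

By convexity of $\mathcal{SW}_2^2$ and subadditivity of entropy, the minimum is at least $\mathcal F(\mu_N^\star)$. Testing with $(\mu^\circ)^{\otimes N}$ gives (S14).

Combining (S14) with (S2), we get

$$\mathbb E\,\mathcal{SW}_2^2(\mu,\hat\nu)+\ell\,\mathbb E\int\Lambda\,d\mu\le C(\ell+L/P).\tag{S15}$$

The sum in (2) is at most 2 on $\mathcal E$, and at most $P+1$ always. We may therefore ignore $\mathcal E^c$ when proving (2).

If $\ell\ge L/P$, then all $m_i$ vanish and (S15) gives $\mathbb E\int\Lambda\,d\mu\le C$. Markov's inequality proves (2) and (3).

Assume from now on that $\ell<L/P$. By (S15), the event $\mathcal G=\mathcal E\cap\{\mathcal{SW}_2(\mu,\hat\nu)\le\eta^2\}$ has probability at least $1-P^{-1/2}$. On $\mathcal G$, we have $\|\mu\|^2\le C$, and (S1) gives

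$$\lambda\mathcal H(\mu)\ge\ell\sum_i\int_2^LM_i\,dv+\frac\ell2\int(\Lambda-L)_+d\mu-C\ell .$$

We add this to (S8). On $\mathcal G^c$ we use (S2) instead, which gives

$$\mathcal F(\mu)-\Xi\ge\frac\ell2\int(\Lambda-L)_+d\mu-\frac{CL}P(1+\|\hat\nu\|^2).$$

By Cauchy–Schwarz, the last term has expectation $O(1/P)$ on $\mathcal G^c$. Let $\bar M_i(J)$ be the average of $M_i$ over $J$. Taking expectations and using (S14), we obtain

$$\begin{aligned}&\frac\ell2\,\mathbb E\int(\Lambda-L)_+d\mu+\mathbb E\,\mathbf 1_{\mathcal G}\sum_i(\ell-a_i)\int_2^LM_i\,dv\\&\qquad+|J|\,\mathbb E\,\mathbf 1_{\mathcal G}\sum_i\Big[b_i\big(m_i-\bar M_i(J)\big)-\tfrac12b_i^2\Big]\le C\Big(\ell+\frac1P\Big).\end{aligned}\tag{S16}$$

The $b_i$ may depend on the data, because Proposition S2 is deterministic. The first two terms are nonnegative. Taking $b_i=0$ and applying Markov's inequality to the first term proves (3).

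To prove (2), put $v=2\log(1/\varepsilon)$, so that $L-v=2\log(\varepsilon/r_P)$. We may assume $4\le v\le L-1$, since otherwise the bound is trivial.

If $\ell\ge2B/P$, then $m_i=0$ and $\ell-a_i\ge\ell/2$. Taking $b_i=0$ gives $\mathbb E\mathbf 1_{\mathcal G}\sum_iM_i(v)\le C/(v-2)$.

If $\ell<2B/P$, take an interval with $|J|\ge1$ and set $b_i=P^{-1}|J|^{-1/2}\operatorname{sign}(m_i-\bar M_i(J))$. Then (S16) gives

$$\mathbb E\,\mathbf 1_{\mathcal G}\sum_i|m_i-\bar M_i(J)|\le C|J|^{-1/2}.$$

Since $M_i$ is nonincreasing, $\bar M_i([v,L])\le M_i(v)\le\bar M_i([2,v])$. We apply the last display to these two intervals.

In either case, the event $\mathcal E\setminus\mathcal G$ contributes at most $2P^{-1/2}$. This proves (2). ∎

## 3. Proof of Corollary 1

On $\mathcal E$ the balls are disjoint, so the limit follows from (2). Proposition S1 with $m_i=0$ gives $\mathbb E\,\mathcal{SW}_2^2(\nu,\hat\nu)\le CL/P$. The error bound follows from (S15) and the triangle inequality. ∎

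## 4. Proof of Theorem 2

Write $\mathsf D=\mathcal{SW}_\Theta$ and $\mu=\mu^\star_\Theta$, and let $\mathcal F$ denote the corresponding objective. Realize $\theta_n=g_n/\|g_n\|$ with independent standard Gaussian vectors $\mathbf g=(g_n)$.

In addition to (4), we condition on $d/2\le\|g_n\|^2\le2d$ for all $n$. This does not affect the directions. It makes $\mathsf D^2$ and $N_\theta^{-1}\sum_n\mathcal W_2^2(\cdot^{\,g_n},\cdot^{\,g_n})$ agree within a factor 2. The whole conditioning event has probability at least $1/2$. We may therefore bound failure probabilities and nonnegative expectations using unconditioned Gaussians, at the cost of a factor 2.

### 4.1. Proof of (i)

We construct a test function from random Fourier features (Rahimi & Recht, 2007; Gribonval et al., 2021), using many frequencies along each direction. We proceed in four steps.

**(1) The training error.** Compare $\mu$ with $\hat\nu*\mathcal N(0,\ell I_d/d)$. This gives $\mathcal F(\mu)\le\ell/2+\ell\log(1/\ell)$. On $\mathcal E$, (S2) then yields

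$$\mathsf D^2(\mu,\hat\nu)\le C\ell\log(1/\ell)\le C\lambda_*d/\log^6d,\qquad\|\mu\|^2\le C.\tag{S17}$$

**(2) One direction.** Put $J=\lceil Pd\log^3d/N_\theta\rceil$ and $\sigma=C_1\sqrt{\log d}$, with $C_1$ large. Define

$$\psi_g(t)=\sum_{i=1}^P\frac1J\sum_{j=1}^J\cos\big(j\sigma(t-\langle g,y_i\rangle)\big).$$

For $j\ge1$,

$$\mathbb E_g\Big|\int e^{\mathrm ij\sigma t}\,\nu^g(dt)\Big|^2=\mathbb E\,e^{-j^2\sigma^2\|y-y'\|^2/2}\le e^{-\sigma^2/2}+\mathbb P(\|y-y'\|<1).$$

The last probability is negligible. Fix $A=4\kappa+4$. For $C_1$ large, outside probability $d^{-A}$, these Fourier coefficients are at most $1/(PJ)$ in modulus for all $1\le j\le2J$.

For such $g$ and fixed $t$, the $P$ summands of $\psi_g(t)$ are independent and bounded by 1. Their means are at most $1/P$ in modulus, and their second moments are at most $2/J$. Apply Bernstein's concentration inequality on a grid of spacing $1/(PJ\sigma)$ over one period. Outside probability $2d^{-A}$ over $(g,Y)$, we obtain

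$$\|\psi_g\|_\infty\le\Gamma:=C\sqrt{P\log d/J}.$$

Here we used $J\le2P/\log d$ to absorb the additive term $\log d$. On this event, Bernstein's inequality for trigonometric polynomials gives

$$\|\psi_g'\|_\infty^2\le(J\sigma\Gamma)^2\le CPJ\log^2d\le C\log^5d/(\lambda_*d).\tag{S18}$$

**(3) Averaging the directions.** Let $V(x)=N_\theta^{-1}\sum_n\psi_{g_n}(\langle g_n,x\rangle)$. Its mean over the directions is

$$\bar V(x)=\sum_i\frac1J\sum_{j=1}^Je^{-j^2\sigma^2\|x-y_i\|^2/2}.$$

With probability $1-O(1/d)$, the data satisfy $\mathcal E$ and $\mathbb P_g(\|\psi_g\|_\infty>\Gamma)\le d^{-A/2}$. Fix such data, and replace $\psi_g$ by zero whenever $\|\psi_g\|_\infty>\Gamma$. This changes the mean by at most $1/d$. With probability at least $1-1/d$, it changes none of the sampled functions.

Both $V$ and $\bar V$ are $d^C$-Lipschitz. Apply Hoeffding's inequality on a net of the ball of radius $Pd$ with $e^{Cd\log d}$ points. With probability $1-O(1/d)$,

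$$\sup_{\|x\|\le Pd}|V-\bar V|\le C\Gamma\sqrt{d\log d/N_\theta}+C/d\le C/\sqrt{\log d}.$$

**(4) Conclusion.** We have $\bar V(y_i)\ge1$. Since the data are 1-separated,

$$\bar V(x)\le e^{-\sigma^2\min_i\|x-y_i\|^2/2}+Pe^{-\sigma^2/8}.$$

Hence $\bar V\le1+1/d$ everywhere, and $\bar V\le1/2$ outside $\bigcup_iB_i(\varepsilon)$. The region $\|x\|>Pd$ contributes $O(1/d)$ to $\int V\,d\mu$, since $|V|\le P$ and $\|\mu\|^2\le C$. Therefore

$$\tfrac12\big(1-\operatorname{Copy}_\varepsilon(\mu)\big)-\frac C{\sqrt{\log d}}\le\int V\,d(\hat\nu-\mu)\le\sqrt2\,\max_n\|\psi_{g_n}'\|_\infty\,\mathsf D(\mu,\hat\nu).$$

By (S17) and (S18), the right side is at most $C/\sqrt{\log d}$. ∎

### 4.2. Proof of (ii)

We compare $\mu$ with a model that sees only a short summary of the data, in the spirit of Xu & Raginsky (2017).

**Lemma S3.** *For each $s\in(0,1]$, there is a statistic $S=S(Y,\mathbf g)$ taking at most $e^{CsPd}$ values such that $\rho_S=\mathbb E[\hat\nu\mid S,\mathbf g]$ satisfies*

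$$\mathbb E\mathcal H(\rho_S)\le Cd,\qquad\mathbb E\,\mathsf D^2(\rho_S,\hat\nu)\le Cs^{-1}\lambda_*d\log^3d .$$

*Proof.* Put $R=C_2\sqrt{\log d}$ with $C_2$ large, and $h=N_\theta R\log d/(sPd)\ge1/P$.

If $h>1/R$, take $S$ constant, so that $\rho_S=\nu$. In this case $s^{-1}\lambda_*d\ge c/(P\log^2d)$, and Proposition S1 with $m_i=0$ suffices.

Otherwise $N_\theta\le Pd$. Cover $[-R,R]$ by $\lceil2R/h\rceil$ consecutive bins of length $h$, and treat their complement as one more cell. Let $S$ record the number of projected data points in each cell, for each $g_n$. The logarithm of the number of possible values is at most $CN_\theta(R/h)\log(P+1)\le CsPd$.

By symmetry, $\rho_S$ is the conditional law of $y_1$ given $(S,\mathbf g)$. Since the $y_i$ are independent,

$$\mathbb E\mathcal H(\rho_S)=\mathcal H(\nu)+I(y_1;S\mid\mathbf g)\le\mathcal H(\nu)+P^{-1}I(Y;S\mid\mathbf g)\le Cd .$$

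Fix a direction $g=g_n$, and let $\tilde\nu=\sum_I\hat\nu^g(I)\,\nu^g(\cdot\mid I)$, where $I$ ranges over the cells. This measure is a function of $(S,\mathbf g)$. Jensen's inequality and the triangle inequality give

$$\mathbb E\mathcal W_2^2(\rho_S^g,\hat\nu^g)\le4\,\mathbb E\mathcal W_2^2(\tilde\nu,\hat\nu^g).$$

We couple the last two measures cell by cell. The outer cell contributes at most $4\,\mathbb E[\langle g,y\rangle^2;|\langle g,y\rangle|\ge R]\le P^{-2}$.

Split each bin into $P$ equal pieces. Their Gaussian masses are at least $d^{-C}$, and are comparable within a bin because $hR\le1$. By Lemma S2 and a union bound, their $\nu^g$-masses are comparable too, outside probability $P^{-2}$. The quantile function $Q$ of $\nu^g(\cdot\mid I)$ then satisfies

$$|Q(u)-Q(u')|\le Ch(|u-u'|+1/P).$$

Given $g$ and the counts for this direction, the $k$ points in a bin are images under $Q$ of independent uniform variables. The empirical measure of $k$ uniform variables has expected squared $\mathcal W_2$ error at most $1/k$. The bin therefore contributes at most $(k/P)\,Ch^2/k=Ch^2/P$.

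Summing over the cells gives $CRh/P+CP^{-2}\le Cs^{-1}\lambda_*d\log^2d$. ∎

Take $s=\omega^{-1/3}$ and put $\Delta=\mathsf D(\rho_S,\hat\nu)$. Then $\mathbb E\Delta^2\le C\ell\omega^{-2/3}$, and $\mathbb E\mathcal F(\mu)\le\mathbb E\mathcal F(\rho_S)\le C\ell$. By (S2),

$$\mathbb E\,\mathsf D^2(\mu,\hat\nu)\le C\ell,\qquad\mathbb E\int\Lambda\,d\mu\le C.$$

Markov's inequality gives the bound on the copy rate.

For the information bound, let $\mu'$ minimize $\mathcal F'=\frac12\mathsf D^2(\cdot,\rho_S)+\lambda\mathcal H$. This measure depends only on $(S,\mathbf g)$. Since $\mathcal F'(\mu')\le\lambda\mathcal H(\rho_S)$, (S2) gives $\mathbb E\,\mathsf D^2(\mu',\rho_S)\le C\ell$.

We use the strong convexity of entropy (cf. Chizat, 2022). For $\mu_t=(1-t)\mu'+t\mu$,

$$\mathcal F'(\mu')\le\mathcal F'(\mu_t)\le(1-t)\mathcal F'(\mu')+t\mathcal F'(\mu)-\lambda t\,\mathrm{KL}(\mu\,\|\,\mu_t).$$

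Divide by $t$ and let $t\to0$. Lower semicontinuity of KL and the optimality of $\mu$ give

$$\begin{aligned}\lambda\,\mathrm{KL}(\mu\,\|\,\mu')&\le\mathcal F'(\mu)-\mathcal F'(\mu')\le(\mathcal F'-\mathcal F)(\mu)+(\mathcal F-\mathcal F')(\mu')\\&\le\Delta\big(\mathsf D(\mu,\hat\nu)+\mathsf D(\mu',\rho_S)\big)+\Delta^2 .\end{aligned}$$

By Cauchy–Schwarz, $\mathbb E\,\mathrm{KL}(\mu\,\|\,\mu')\le Cd\,\omega^{-1/3}$. Finally, the radii $\|g_n\|$ are independent of $(X,Y,\Theta)$, so

$$I(X;Y\mid\Theta)\le I(S;Y\mid\mathbf g)+I(X;Y\mid S,\mathbf g)\le CsPd+P\,\mathbb E\,\mathrm{KL}(\mu\,\|\,\mu')\le C\omega^{-1/3}Pd .$$

This completes the proof of Theorem 2. ∎
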